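# Sharp consistency thresholds for the prior-based Bayesian information criterion (PBIC) in nested normal linear models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bayarri et al. gave one sufficient condition for consistency, and another for inconsistency, of PBIC and PBIC\* in the balanced group means problem with known variance. We give a necessary and sufficient condition for consistency. It holds for every sequence of nested pairs of normal linear models with known covariance matrix and diverging total penalty. In the group means problem it yields the two best possible thresholds for the limiting mean square of the means. Between them, the outcome depends on how the signal is spread over the groups. We also treat an unknown variance, when the dimension grows and the residual degrees of freedom are a nonvanishing fraction of the sample size; necessity then requires a bound on either the signal or the dimension. With unknown variance and two replicates in each of many groups, PBIC selects the null model with probability tending to one whenever the means have a fixed common magnitude, however large. PBIC\* does not have this defect.

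**KEYWORDS**

Bayes factors; consistency; effective sample size; group means; growing dimension; least favorable configuration; Stein's method.

## 1. Background

### 1.1. *The original consistency theorem (Bayarri et al., 2019)*

Consider comparing $M_0:\beta=0$ with $M_1:\beta\ne0$ in the model

$$Y=X^*\alpha+X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Gamma). \tag{1}$$

Here $Y,\alpha,\beta$ have dimensions $n,q,p$, the matrix $(X^*,X)$ has full column rank, and $\Gamma$ is known and positive definite. Write the covariance matrix of the mle $\hat\beta$ as $\Sigma=O^t\,\mathrm{diag}(d_i)\,O$, with $O$ a nonrandom orthogonal matrix, and put $\xi=O\beta$. Each $\xi_i$ has an effective sample size $n_i^e$, defined in [2]. Our general results use only that $n_i^e$ is positive, nonrandom, and unchanged when $\Gamma$ is multiplied by a constant.

Let $\mathrm{RSS}_k$ be the generalized residual sum of squares under $M_k$. Up to a common constant, the criterion of [1] is $\mathrm{PBIC}_0=\mathrm{RSS}_0$ and

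$$\mathrm{PBIC}_1=\mathrm{RSS}_1+\sum_{i=1}^p\log(1+n_i^e)-2\sum_{i=1}^p\log\frac{1-e^{-v_i}}{\sqrt2\,v_i},\qquad v_i=\frac{\hat\xi_i^2}{d_i(1+n_i^e)}. \tag{2}$$

PBIC\* replaces the fraction inside the logarithm by $(1-e^{-\min\{v_i,1.3\}})/\sqrt{2v_i\min\{v_i,1.3\}}$.

For either criterion, let $T$ be its value at $M_0$ minus its value at $M_1$, so that $M_1$ is chosen when $T>0$. The criterion is *consistent* under $M_1$ if $T\to\infty$ in probability, and under $M_0$ if $T\to-\infty$ in probability. We call it *misleading* if $T\to-\infty$ in probability although $M_1$ is true.

In the group means problem, the observations $Y_{ij}\sim N(\mu_i,\sigma^2)$ are independent, for $i\le p$ and $j\le r$. Here $q=0$, $\beta=\mu$ and $n_i^e=r$. As in [1], we take $O=I$.

**Result 1.1** ([1], Theorem 5.2). *Let $\sigma^2=1$, let $r$ be fixed, and put $L=\log[2(1+r)]$. As $p\to\infty$, both criteria are consistent under $M_0$. If $p^{-1}\sum_{i\le p}\mu_i^2\to\tau^2$ under $M_1$, both are consistent when $r\tau^2>L+1$ and misleading when $r\tau^2<L-1$.*

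### 1.2. *Problems left open*

**Problem 1. What happens between the two bounds?** An interval of length $2/r$ is undecided, and it is remarked in [1] that a finer analysis would shorten it. One would like the best constants, and to know whether they coincide.

**Problem 2. What about other designs?** A main purpose of PBIC is to let effective sample sizes differ between parameters. Result 1.1 requires them to be equal and fixed.

**Problem 3. What if the variance is unknown?** Group means with unknown $\sigma^2$ are a motivating example in [1], but Result 1.1 does not cover them.

### 1.3. *Related work*

Stone [13] showed that BIC can be inconsistent when the dimension grows. Berger, Ghosh and Mukhopadhyay [3] obtained consistent Bayes factors for group means from a multivariate Cauchy prior. Explicit inconsistency regions were found by Moreno, Girón and Casella [6] for intrinsic priors, and by Moreno, Serrano-Pérez and Torres-Ruiz [7] for several mixtures of $g$-priors. Peña and Berger [10] did the same for a restricted type II maximum likelihood prior, and Wang and Maruyama [14] studied nonnested models.

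These procedures depend on the data through sums of squares, so a single noncentrality parameter governs a nested comparison. PBIC arises from independent heavy-tailed priors and has no such reduction. We know of no earlier sharpening of Result 1.1.

Several of our tools are borrowed. Jensen's inequality and the upper bound $\log(1+v)$ in Lemma 2.1 are already used in [1]. The idea that equal coordinates and a single large coordinate are the extreme alternatives for certain tests of a normal mean is developed by Pinelis [11]. Our normal approximation uses Stein's method [12] in the form given by Chatterjee [4] and Nourdin and Peccati [9].

### 1.4. *Overview of the paper*

Section 2 characterizes consistency in model (1) when the total penalty diverges. Section 3 derives the optimal form of Result 1.1. Section 4 treats unknown variance, under the restrictions stated in Theorem 4.1, and finds the optimal thresholds for balanced group means with any fixed $r\ge2$. The normal approximation is proved in the Appendix.

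## 2. The solution for known covariance

### 2.1. *Preliminaries*

Put $h_0(v)=\log[v/(1-e^{-v})]$, with $h_0(0)=0$, and define

$$h(v)=\begin{cases}h_0(v)&\text{for PBIC},\\ h_0(\min\{v,1.3\})+\tfrac12\log\max\{1,v/1.3\}&\text{for PBIC}^*.\end{cases}$$

Statements apply to both criteria unless one is named. Let

$$a_i=\frac1{1+n_i^e},\qquad L_i=\log\frac2{a_i},\qquad \mathcal L=\sum_iL_i,\qquad s_i=\frac{\xi_i^2}{d_i},\qquad \lambda=\sum_is_i=\beta^t\Sigma^{-1}\beta .$$

We call $\mathcal L$ the *total penalty* and $\lambda$ the *noncentrality*. The variables $Z_i=\hat\xi_i/\sqrt{d_i}$ are independent and normal with unit variance, so $Z_i^2$ has the noncentral law $\chi_1^2(s_i)$. Since $\mathrm{RSS}_0-\mathrm{RSS}_1=\sum Z_i^2$,

$$T=\sum_{i=1}^p\left[Z_i^2-L_i-2h(a_iZ_i^2)\right]. \tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.1.** *The right derivative $h'$ is positive and decreasing, and*

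$$\tfrac12-\tfrac v8\le h'(v)\le\min\{\tfrac12,\tfrac1v\},\qquad \tfrac12\log(2.4v)\le h(v)\le h_0(v)\le\log(1+v).$$

*For PBIC\*, also $h'(v)\le0.52/v$.*

*Proof.* We have $h_0(v)=-\log\int_0^1e^{-uv}du$. Thus $h_0'$ and $-h_0''$ are the mean and variance of the density proportional to $e^{-uv}$ on $(0,1)$. Hence $h_0'$ is positive and decreases from $1/2$. Since $\coth x-1/x\le x/3$,

$$h_0'(v)=\frac1v-\frac1{e^v-1}=\frac12-\frac12\Big(\coth\frac v2-\frac2v\Big)\ge\frac12-\frac v{12}.$$

The function $vh_0'(v)=1-v/(e^v-1)$ is increasing, and its value at $1.3$ lies in $(0.51,0.52)$. For PBIC\* and $v\ge1.3$, we have $h'(v)=1/(2v)$, which lies between $1/2-v/8$ and $h_0'(v)$. This proves the claims about $h'$, and also $h\le h_0$. Next, $e^{h_0(v)}=v+v/(e^v-1)\le1+v$.

Finally, $e^{2h_0(v)}/v=v/(1-e^{-v})^2$ is minimized at the positive root $w$ of $e^w=1+2w$, where it equals $w+1+1/(4w)$. Since $e^{1.25}<3.5$, we have $w>1.25$, so the minimum exceeds $2.4$. For PBIC\*, $e^{2h(v)}/v$ is constant on $[1.3,\infty)$. □

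For $b>0$ and $s\ge0$, define

$$H(b,s)=E\,h\big(b\chi_1^2(s)\big).$$

Let $J$ be Poisson with mean $s/2$. The Poisson mixture representation of $\chi_1^2(s)$ gives $H(b,s)=E\eta_J$, where $\eta_j=E\,h(b\chi^2_{1+2j})$.

**Lemma 2.2.**

(i) *$H(b,\cdot)$ is increasing and concave, and $\partial_sH=Ee_J$, where $e_j=b\,E\,h'(b\chi^2_{3+2j})\le b/2$.*

(ii) *There is a universal $c_0>0$ such that $2\,\partial_sH\le1-c_0$ whenever $b\le1$.*

(iii) *With $v=b(1+s)$, we have $v-3v^2/8\le2H(b,s)\le2h(v)\le v$.*

(iv) *$R(b)\equiv\log(2/b)+2H(b,0)\ge\frac14+\min\{1,b^{-1/2}\}$.*

*Proof.* The central chi-squared densities satisfy $2f_{k+2}'=f_k-f_{k+2}$. Integration by parts gives $\eta_{j+1}-\eta_j=2e_j$, so $\partial_sH=\frac12E(\eta_{J+1}-\eta_J)=Ee_J$. The $e_j$ are positive and decreasing because $h'$ is. Hence $\partial_s^2H=\frac12E(e_{J+1}-e_J)\le0$, proving (i).

For $b\le1$, we have $2\,\partial_sH\le2e_0\le E\min\{1,2/\chi_3^2\}<1$, proving (ii). Part (iii) follows from Jensen's inequality, the bounds $x/2-x^2/16\le h(x)\le x/2$, and $E[\chi_1^2(s)^2]\le3(1+s)^2$.

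For (iv), first let $b\ge1$. Put $z_0=(2.4b)^{-1/2}$ and let $Z\sim N(0,1)$. Lemma 2.1 and $h\ge0$ give $2h(bZ^2)\ge\log(2.4b)+\log\max\{Z^2,z_0^2\}$. Therefore

$$R(b)\ge\log4.8+E\log Z^2+2\int_0^{z_0}\frac{P(|Z|<t)}t\,dt\ge1.568-1.271+2\sqrt{2/\pi}\;z_0\Big(1-\frac{z_0^2}{18}\Big).$$

Since $z_0^2\le1/2.4$, the last term is at least $1.006\,b^{-1/2}$. For $b<1$, the bound $h'\le1/2$ gives $2H(1,0)-2H(b,0)\le1-b\le-\log b$, so $R(b)\ge R(1)$. □

The next lemma is proved in the Appendix. It places no restriction on how the signal is divided among the coordinates.

**Lemma 2.3.** *Let $Z_i\sim N(\theta_i,1)$ be independent, with $\lambda=\sum_{i\le p}\theta_i^2$. Let $A\ge1$, $0\le b_i\le A$ and $1/A\le\gamma\le A$. Put $U=\sum h(b_iZ_i^2)$ and $S=\gamma\sum Z_i^2-2U$. Then, with constants depending only on $A$,*

$$\operatorname{Var}U\le Cp,\qquad c(p+\lambda)\le\operatorname{Var}S\le C(p+\lambda),$$

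$$\sup_x\left|P\Big(\frac{S-ES}{\sqrt{\operatorname{Var}S}}\le x\Big)-\Phi(x)\right|\le\frac C{\sqrt{p+\lambda}}.$$

### 2.2. *A necessary and sufficient condition*

The mean of $T$ is

$$D=D(s_1,\dots,s_p)=\sum_{i=1}^p\left[1+s_i-L_i-2H(a_i,s_i)\right].$$

Define two numbers, which depend only on the effective sample sizes:

$$\Lambda_-=\sum_i\left[L_i-1+2H(a_i,0)\right],\qquad \Lambda_+=\max\Big\{\sum_is_i:\ s_i\ge0,\ D(s_1,\dots,s_p)\le0\Big\}.$$

By Lemma 2.2(i), the second is the value of a convex program.

**Theorem 2.4.** *There is a universal constant $C$ such that, in every model (1) and for every $\beta$,*

$$\left|P(T>0)-\Phi\big(D/\sqrt{\operatorname{Var}T}\big)\right|\le C/\sqrt{\mathcal L}. \tag{4}$$

*Along any sequence of such models with $\mathcal L\to\infty$, in particular whenever $p\to\infty$, the following hold.*

(a) *The criterion is consistent under $M_0$.*

(b) *Under $M_1$,*

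$$\text{consistent}\iff P(T>0)\to1\iff D/\sqrt{\mathcal L}\to\infty,$$

$$\text{misleading}\iff P(T>0)\to0\iff D/\sqrt{\mathcal L}\to-\infty.$$

(c) *Fix a sequence of noncentralities $\lambda>0$, and consider all sequences $\beta$ having these noncentralities. The criterion is*

- *consistent for all of them if and only if $(\lambda-\Lambda_+)/\sqrt{\mathcal L}\to\infty$;*
- *consistent for at least one if and only if $(\lambda-\Lambda_-)/\sqrt{\mathcal L}\to\infty$;*
- *misleading for all of them if and only if $(\lambda-\Lambda_-)/\sqrt{\mathcal L}\to-\infty$.*

*Proof.* **Step 1.** By Lemma 2.2(iii) and (iv), the $i$th term of $\Lambda_-$ is at most $L_i$ and at least $\max\{1/4,L_i-1\}\ge L_i/5$. Hence $\mathcal L/5\le\Lambda_-\le\mathcal L$. Also $D(0)=-\Lambda_-$, so Lemma 2.2(i) and (ii) give

$$c_0\le\frac{\partial D}{\partial s_i}\le1,\qquad c_0\lambda-\mathcal L\le D\le\lambda-\Lambda_-\le\lambda-\mathcal L/5. \tag{5}$$

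**Step 2.** Let $V=\operatorname{Var}T$. Lemma 2.3 applies to (3) with $A=1$, and $p\le\mathcal L/\log2$. By (5), there are three ranges.

- If $\lambda<\mathcal L/10$, then $D\le-\mathcal L/10$ and $V\le C\mathcal L$. Both $D/\sqrt V$ and $D/\sqrt{\mathcal L}$ are at most $-c\sqrt{\mathcal L}$.
- If $\mathcal L/10\le\lambda\le2\mathcal L/c_0$, then $c\mathcal L\le V\le C\mathcal L$.
- If $\lambda>2\mathcal L/c_0$, then $D\ge c_0\lambda/2$ and $V\le C\lambda$. Both ratios are at least $c\sqrt{\mathcal L}$.

In the first range, Chebyshev's inequality bounds both probabilities in (4) by $V/D^2\le C/\mathcal L$. In the other two, (4) follows from Lemma 2.3.

The three ranges also show that $D/\sqrt V\to\pm\infty$ exactly when $D/\sqrt{\mathcal L}\to\pm\infty$. By (4), this happens exactly when $P(T>0)$ tends to $1$ or $0$, respectively. In that case $T/D\to1$ in probability, so $T\to\pm\infty$. This proves (b). Taking $\lambda=0$ proves (a).

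**Step 3.** Let $\underline D(\lambda)$ and $\overline D(\lambda)$ be the minimum and maximum of $D$ subject to $\sum s_i=\lambda$. Each is attained by some $\beta$. For $\delta>0$, (5) gives

$$c_0\delta\le\underline D(\lambda+\delta)-\underline D(\lambda)\le\delta.$$

For the upper bound, add $\delta$ to one coordinate of a minimizer at $\lambda$. For the lower bound, scale down a minimizer at $\lambda+\delta$. Thus $\underline D$ has the unique zero $\Lambda_+$, and $\underline D(\lambda)/(\lambda-\Lambda_+)\in[c_0,1]$ elsewhere. With (b), this proves the first claim of (c).

Putting all of $\lambda$ in one coordinate, and using $H(a_1,\lambda)\le\log(2+\lambda)$, gives

$$\lambda-\Lambda_--2\log(2+\lambda)\le D(\lambda,0,\dots,0)\le\overline D(\lambda)\le\lambda-\Lambda_-. \tag{6}$$

Moreover,

$$\log(2+\lambda)\le\log(2+\mathcal L)+\log(1+|\lambda-\Lambda_-|)=o\big(\sqrt{\mathcal L}+|\lambda-\Lambda_-|\big).$$

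The other two claims now follow from (b). □

The thresholds are easy to bracket. Lemma 2.2(iii) gives $D\ge(1-\max_ia_i)(p+\lambda)-\mathcal L$. Together with (5), this yields

$$\mathcal L-p\le\Lambda_-\le\Lambda_+\le\mathcal L-p+\frac{\mathcal L}{\min_in_i^e}. \tag{7}$$

**Example 2.5** (Unbalanced group means). Suppose $\sigma^2=1$ and group $i$ has $r_i\ge1$ replicates. The theorem applies with $n_i^e=r_i$ and $s_i=r_i\mu_i^2$. Both $r_i$ and $\mu_i$ may depend on $p$, and no averages need converge.

**Example 2.6** (Findley's model [5]). Let $Y_i\sim N(\beta/\sqrt i,1)$ independently, for $i\le n$. Then $p=1$, $n^e=\sum_{i\le n}1/i$ and $\lambda=\beta^2n^e$. Consistency for fixed $\beta$ was shown in [1]. By (7), $\Lambda_\pm=\log\log n+O(1)$. So consistency along a sequence $\beta_n\ne0$ holds if and only if

$$(\beta_n^2n^e-\log\log n)/\sqrt{\log\log n}\to\infty.$$

## 3. The optimal thresholds in the group means problem

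Return to the setting of Result 1.1. Put $a=1/(1+r)$ and

$$G(s)=1+s-L-2H(a,s).$$

By Lemma 2.2, $G$ is convex, $G(0)<0$ and $G'\ge c_0$. Define $\tau_-,\tau_+>0$ by

$$r\tau_-^2=L-1+2H(a,0),\qquad G(r\tau_+^2)=0. \tag{8}$$

**Theorem 3.1.** *Let $\sigma^2=1$ and let $r\ge1$ be fixed. Consider sequences of nonzero means $\mu_1,\mu_2,\dots$ with $p^{-1}\sum_{i\le p}\mu_i^2\to\tau^2<\infty$.*

(i) *If $\tau>\tau_+$, the criterion is consistent for every such sequence.*

(ii) *If $\tau<\tau_-$, it is misleading for every such sequence.*

(iii) *If $\tau\ge\tau_-$, it is consistent for some such sequence.*

(iv) *If $0<\tau<\tau_+$ and all $|\mu_i|=\tau$, it is misleading.*

(v) *If all $|\mu_i|=\tau_+$, then $P(T>0)\to1/2$.*

*Moreover,*

$$L-1+a-\tfrac38a^2\le r\tau_-^2<r\tau_+^2\le L-1+\frac Lr, \tag{9}$$

*and $\tau_+^2-\tau_-^2\sim(\log r)/r^2$ as $r\to\infty$.*

*Proof.* Here $\mathcal L=pL$, $s_i=r\mu_i^2$ and $\lambda/p\to r\tau^2$. By Jensen's inequality, $D\ge pG(\lambda/p)$, with equality when the $s_i$ are equal. Hence $\Lambda_\pm=pr\tau_\pm^2$, and Theorem 2.4 gives (i), (ii), (iv) and (v).

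For (iii), take $s_i=2^{-i}$ when $i$ is not a square, and $s_{k^2}=r\tau^2(2k-1)+\sqrt k$. For $b\le1$, Lemmas 2.1 and 2.2 give $0\le H(b,s)-H(b,0)\le\min\{s/2,\log(2+s)\}$. Thus

$$\lambda=pr\tau^2+\tfrac23p^{3/4}+O(\sqrt p),\qquad \sum_{i\le p}[H(b,s_i)-H(b,0)]=O(\sqrt p\log p). \tag{10}$$

If $\tau\ge\tau_-$, then $D\ge\frac23p^{3/4}-O(\sqrt p\log p)$, and Theorem 2.4(b) applies.

The outer inequalities in (9) come from Lemma 2.2(iii) and (7). By (8),

$$r(\tau_+^2-\tau_-^2)=2H(a,r\tau_+^2)-2H(a,0)>0.$$

By Lemma 2.2(iii), the right side is $ar\tau_+^2+O\big(a^2(1+r\tau_+^2)^2\big)$. Since $r\tau_+^2\sim\log r$ by (9), the last claim follows. □

Thus $\tau^2$ alone guarantees consistency exactly when $\tau>\tau_+$, and rules it out exactly when $\tau<\tau_-$. Since $L/r<2$, both bounds of Result 1.1 are strictly improved for every $r$. The undecided interval shrinks from length $2/r$ to about $(\log r)/r^2$, and it cannot be shortened further. The table compares the old interval with the explicit outer bounds (9), which hold for both criteria.

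| $r$ | Values of $\tau^2$ undecided by Result 1.1 | Interval containing $[\tau_-^2,\tau_+^2]$ |
|---|---|---|
| 1 | [0.386, 2.386] | [0.792, 1.773] |
| 2 | [0.396, 1.396] | [0.541, 0.844] |
| 5 | [0.297, 0.697] | [0.328, 0.397] |
| 10 | [0.209, 0.409] | [0.217, 0.241] |

**Example 3.2** (The choice of $O$). It is stated in [1] that the criterion does not depend on the choice of $O$. This can fail when $\Sigma$ has repeated eigenvalues. In the present problem $\Sigma=I/r$, so every orthogonal $O$ is allowed, and each gives $n_i^e=r$. Let all $\mu_i=\tau\in(\tau_-,\tau_+)$. With $O=I$, the criterion is misleading. If instead the first row of $O$ is $p^{-1/2}(1,\dots,1)$, all of $\lambda$ lies in one coordinate, and (6) shows that the criterion is consistent.

## 4. PBIC and PBIC\* with unknown variance

### 4.1. *The expressions*

Now let $\varepsilon\sim N(0,\sigma^2\Gamma)$ in (1), with $\sigma^2$ unknown. Following [1], we treat $(\alpha,\log\sigma^2)$ as common parameters. The general definition in [1] replaces $\mathrm{RSS}_k$ in (2) by $-2\hat l_k+\log|\hat I_{22,k}|$. Here $\hat l_k$ is the maximized log-likelihood, and $\hat I_{22,k}$ is the observed information for the common parameters.

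Since $\hat I_{22,k}=\mathrm{diag}(X^{*t}\Gamma^{-1}X^*/\hat\sigma_k^2,\ n/2)$, this expression equals $(n-q)\log\hat\sigma_k^2$ plus a common constant. In $v_i$, the factor $d_i$ becomes $\hat\sigma_1^2d_i$, with $d_i$ still computed from $\Gamma$.

Put $\nu=n-q$ and $m=\nu-p$. Redefine $Z_i=\hat\xi_i/(\sigma\sqrt{d_i})$, $s_i=\xi_i^2/(\sigma^2d_i)$ and $\lambda=\sum s_i$. Let $Q=\sum Z_i^2$. The variable $W=n\hat\sigma_1^2/\sigma^2$ is $\chi_m^2$ and independent of the $Z_i$, and

$$T=\nu\log\Big(1+\frac QW\Big)-\mathcal L-2\sum_ih\Big(\frac{na_iZ_i^2}W\Big). \tag{11}$$

With $b_i=na_i/m$, define

$$\widetilde D=\nu\log\Big(1+\frac{p+\lambda}m\Big)-\mathcal L-2\sum_iH(b_i,s_i),\qquad \omega=\sqrt{\min\{p+\lambda,\ n\}}.$$

### 4.2. *Consistency in the linear model*

**Theorem 4.1.** *Suppose that $p\to\infty$ and that $n/m$ stays bounded.*

(a) *The criterion is consistent under $M_0$.*

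(b) *Under $M_1$, it is consistent if $\widetilde D/\omega\to\infty$ and misleading if $\widetilde D/\omega\to-\infty$.*

(c) *Suppose also that $\lambda=O(n)$ or that $\limsup p/\nu<1/2$. Then the conditions in (b) are necessary, even for $P(T>0)\to1$ and $P(T>0)\to0$, respectively.*

*Proof.* **Step 1.** Put $u^*=\log(W/m)$, so that $\sqrt m\,u^*\to N(0,2)$ in law. Then $T=t(u^*)$, where the function

$$t(u)=\nu\log(1+e^{-u}Q/m)-\mathcal L-2\sum_ih(e^{-u}b_iZ_i^2)$$

is independent of $u^*$. With $x_i=e^{-u}b_iZ_i^2$, we have almost everywhere

$$t'(u)=-\frac{\nu Q}{me^u+Q}+2\sum_ix_ih'(x_i),\qquad 0\le x_ih'(x_i)\le1. \tag{12}$$

Since $EQ=p+\lambda$ and $\operatorname{Var}Q\le4(p+\lambda)$, the event $\Omega=\{\frac12\le Q/(p+\lambda)\le2\}$ has probability tending to one. On $\Omega$, and for $|u|\le1$, (12) gives

$$|t(u)-t(0)|\le C\omega^2|u|\le C\omega\sqrt m\,|u|. \tag{13}$$

Next let $y=(Q-EQ)/(\nu+\lambda)$. Then $Ey^2\le4/\nu$, so $\nu\log(1+y)=\nu y+O_P(1)$. Hence

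$$t(0)=\widetilde D+S-ES+O_P(1), \tag{14}$$

where $S=\gamma Q-2\sum h(b_iZ_i^2)$ and $\gamma=\nu/(\nu+\lambda)$. We have $\operatorname{Var}(\gamma Q)\le4\min\{p+\lambda,\nu\}\le4\omega^2$. The $b_i$ are bounded, so Lemma 2.3 gives $\operatorname{Var}\sum h(b_iZ_i^2)\le Cp\le C\omega^2$. Thus $t(0)$ and $T$ both equal $\widetilde D+O_P(\omega)$, proving (b).

**Step 2.** Let $\lambda=0$ and $x=\nu/m>1$. Since $xa_i\le\min\{b_i,x\}$, Lemma 2.2(iv) gives

$$L_i+2H(b_i,0)\ge\log x+R(xa_i)\ge\log x+\tfrac14+x^{-1/2}.$$

On the other hand, the logarithmic mean of $1$ and $x$ is at least $\sqrt x$, so

$$\nu\log\Big(1+\frac pm\Big)=p\Big(\log x+\frac{\log x}{x-1}\Big)\le p\,(\log x+x^{-1/2}).$$

Therefore $\widetilde D\le-p/4$. Since $\omega=\sqrt p$, Step 1 proves (a).

**Step 3.** Suppose $\widetilde D/\omega\not\to\infty$. Pass to a subsequence on which $\widetilde D/\omega$ is bounded above, and on which either $\lambda=O(n)$ or $\lambda/n\to\infty$. We show that $\liminf P(T<0)>0$ along it.

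If $\lambda=O(n)$, then $\gamma$ is bounded away from zero. By (14) and Lemma 2.3, for any fixed $K$ the event $\Omega\cap\{t(0)<-K\omega\}$ eventually has probability bounded away from zero. So does the independent event $\{\sqrt m\,|u^*|\le1\}$. For large $K$, (13) shows that $T<0$ on their intersection.

If $\lambda/n\to\infty$, then $\omega=\sqrt n$ eventually, and the hypothesis of (c) gives $\limsup p/\nu<1/2$. On $\Omega$, and for $|u|\le1$, (12) gives

$$t'(u)\le-\nu(1-o(1))+2p\le-cn.$$

By Step 1, there is $K>0$ such that $\Omega\cap\{t(0)\le K\sqrt n\}$ eventually has probability at least $1/2$. The independent event $\{K/(c\sqrt n)<u^*\le1\}$ eventually has probability bounded away from zero. On their intersection, $T<0$.

If $\widetilde D/\omega\not\to-\infty$, the same argument with the opposite tails of $t(0)$ and $u^*$ gives a subsequence with $\liminf P(T>0)>0$. □

### 4.3. *The group means problem, and the failure of PBIC with two replicates*

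For group means with fixed $r\ge2$, we have $\nu=n=pr$, $m=p(r-1)$ and $b_i=b=r/(r^2-1)$. Define

$$F(s)=r\log\frac{r+s}{r-1}-L-2H(b,s),\qquad r\tilde\tau_-^2=(r-1)\exp\Big\{\frac{L+2H(b,0)}r\Big\}-r.$$

**Theorem 4.2.** *For PBIC\* with $r\ge2$, and for PBIC with $r\ge3$, the function $F$ has a unique zero, denoted $r\tilde\tau_+^2$. For PBIC with $r=2$, we have $F(s)<-0.02$ for all $s\ge0$, and we set $\tilde\tau_+=\infty$.*

*In every case, statements (i)–(iv) of Theorem 3.1 hold for unknown variance, with $\mu_i/\sigma$ in place of $\mu_i$ and $\tilde\tau_\pm$ in place of $\tau_\pm$. If all $|\mu_i|/\sigma=\tilde\tau_+<\infty$, the criterion is neither consistent nor misleading.*

*In particular, for $r=2$ and every fixed $\tau>0$, PBIC is misleading when all $|\mu_i|=\tau\sigma$.*

*Proof.* Let $F_0$ be $F$ with $H(b,s)$ replaced by $H(b,0)$. Then $F_0'(s)=r/(r+s)$, and $F_0(0)=F(0)\le-1/4$ by Step 2 above. So the zero $r\tilde\tau_-^2$ of $F_0$ is positive. By Lemma 2.2(i),

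$$F(\lambda/p)\le\widetilde D/p\le F_0(\lambda/p),$$

with equality on the left when the $s_i$ are equal. For the sequence in (10) with $\tau\ge\tilde\tau_-$, and for large $p$,

$$\widetilde D=pF_0(\lambda/p)-O(\sqrt p\log p)\ge cp^{3/4}.$$

Here $\lambda=O(n)$ and $\omega$ is of order $\sqrt p$. By Theorem 4.1, it remains only to determine the sign of $F$. We show that it changes once, from negative to positive, except for PBIC with $r=2$.

**Case 1: either criterion, $r\ge3$.** For $s<s_0\equiv r^2-r-1$, we have $F'(s)\ge r/(r+s)-b>0$. It therefore suffices to show that $F>0$ on $[s_0,\infty)$.

There, $x\equiv(1+s)/(r-1)\ge r$ and $v\equiv b(1+s)=rx/(r+1)\ge9/4$. Also $H(b,s)\le h_0(v)$, and $(1+x)^r/x^2$ is increasing for $x\ge2$. Hence

$$e^{F(s)}\ge\frac{(1+x)^r}{x^2}\,\frac{r+1}{2r^2}\,(1-e^{-v})^2\ge0.8\,\frac{(1+r)^{r+1}}{2r^4}.$$

The last fraction is $256/162$ for $r=3$, and at least $(1+r)/2$ for $r\ge4$. So $e^{F(s)}>1$.

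**Case 2: PBIC\*, $r=2$.** Now $b=2/3$. Lemma 2.1 gives $e_j\le0.52\,E[1/\chi^2_{3+2j}]=0.52/(2j+1)$. Since $P(\chi_3^2>3.12)\ge P(\chi_2^2>3.12)=e^{-1.56}>0.2$, we also have

$$e_0\le E\min\{1/3,\ 0.52/\chi_3^2\}\le\tfrac13-\tfrac16(0.2)=0.3.$$

The Poisson identity $sEg(J)=E[2Jg(J-1)]$ gives

$$(2+s)\,\partial_sH=E[2e_J+2Je_{J-1}].$$

The quantity in brackets is at most $0.6$ for $J=0$, at most $0.947$ for $J=1$, and at most $1.04(1/5+2/3)<0.91$ for $J\ge2$. Therefore $F'(s)\ge0.1/(2+s)$, and $F$ increases strictly to $\infty$.

**Case 3: PBIC, $r=2$.** Let $\psi$ be the digamma function. We first show that

$$g(s)\equiv\log2+E\psi(J+2)-\log(2+s)\ge0. \tag{15}$$

We have $g'(s)=\frac12E[1/(J+2)]-1/(2+s)$. By the Poisson identity,

$$(2+s)g'(s)=E\Big[\frac1{J+2}+\frac J{J+1}\Big]-1\le0.$$

Also, $E\psi(J+2)\ge E\log(J+1)\ge-\log E[1/(J+1)]\ge\log(s/2)$. So $g$ is nonincreasing with $\lim_{s\to\infty}g(s)\ge0$, which proves (15).

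Since $F(s)=2\log(2+s)-\log6-2E\eta_J$, (15) gives

$$F(s)\le-2E\delta_J,\qquad \delta_j=\eta_j+\tfrac12\log\tfrac32-\psi(j+2).$$

It suffices to show that $\delta_j>0.01$ for every $j$. Lemma 2.2(iii) gives $\eta_0\ge1/4$, so $\delta_0>0.25+0.202-0.423>0.01$.

For $j\ge1$, the expansion $h_0(v)=\log v+\sum_{k\ge1}e^{-kv}/k$ gives

$$\delta_j=\tfrac12\log\tfrac83-\left[\psi(j+2)-\psi(j+\tfrac12)\right]+\sum_{k\ge1}\frac1k\Big(1+\frac{4k}3\Big)^{-j-1/2}.$$

The first term exceeds $0.4904$. The bracket decreases in $j$, because $\psi$ is concave. For $j=1,2,3$ it equals $2\log2$ minus $\frac12,\frac56,\frac{59}{60}$, so it is less than $0.8863$, $0.5530$, $0.4030$, respectively.

This settles $j\ge3$. For $j=2$, the first term of the series exceeds $0.12$. For $j=1$, the first five terms sum to more than $0.406$. Hence $\delta_j>0.01$ in these two cases as well. □

The special role of $r=2$ can be seen in (11). Fix the design and $W$, and send $(Z_1,\dots,Z_p)$ to infinity along a ray with no zero coordinate. Then $T=(\nu-2p)\log Q+O(1)$ for PBIC, whereas $T=(\nu-p)\log Q+O(1)$ for PBIC\*. Two replicates give $\nu=2p$, so the evidence reported by PBIC stays bounded. This is information inconsistency in the sense of [8].

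Case 3 proves more: with many groups of equal magnitude, the evidence points to the wrong model at every signal strength. PBIC\* is therefore the safer of the two criteria for duplicated observations with unknown variance.

## 5. Appendix

*Proof of Lemma 2.3.* By Lemma 2.1, the map $z\mapsto h(b_iz^2)$ is Lipschitz with constant at most $2\sqrt{b_i}\,\sup_v\sqrt v\,h'(v)\le\sqrt{2A}$. Hence $\operatorname{Var}U\le2Ap$.

Write $Z_i=\theta_i+\epsilon_i$ and $S=\sum f_i(\epsilon_i)$, where $f_i(x)=\gamma(\theta_i+x)^2-2h(b_i(\theta_i+x)^2)$. Then, almost everywhere,

$$|f_i'(x)-2\gamma\theta_i|\le C(1+|x|). \tag{16}$$

We first bound the variance from below. By the Cauchy–Schwarz inequality and integration by parts,

$$\operatorname{Var}f_i(\epsilon_i)\ge\big(E[\epsilon_if_i(\epsilon_i)]\big)^2=\big(Ef_i'(\epsilon_i)\big)^2.$$

By (16), this is at least $\theta_i^2/A^2$ once $|\theta_i|$ exceeds a constant depending on $A$. The remaining values of $(\theta_i,b_i,\gamma)$ form a compact set. On that set the variance is continuous, and it is positive because $f_i$ is continuous and unbounded. Thus $\operatorname{Var}f_i(\epsilon_i)\ge c(1+\theta_i^2)$ in all cases, and $\operatorname{Var}S\ge c(p+\lambda)$.

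We next use the Gaussian covariance identity (see [4, 9]). If $\epsilon,\epsilon'$ are independent $N(0,1)$, and $f,k$ are absolutely continuous with $f'(\epsilon)$ and $k'(\epsilon)$ square integrable, then

$$\operatorname{Cov}\big(f(\epsilon),k(\epsilon)\big)=\int_0^1E\Big[k'(\epsilon)\,f'\big(t\epsilon+\sqrt{1-t^2}\,\epsilon'\big)\Big]\,dt.$$

Define

$$g_i(x)=\int_0^1Ef_i'\big(tx+\sqrt{1-t^2}\,\epsilon'\big)\,dt,\qquad \kappa=\sum_if_i'(\epsilon_i)\,g_i(\epsilon_i).$$

Applying the identity to one coordinate at a time gives

$$E[(S-ES)\varphi(S)]=E[\kappa\,\varphi'(S)] \tag{17}$$

for every continuously differentiable $\varphi$ with bounded derivative. In particular, $E\kappa=\operatorname{Var}S$.

The functions $g_i$ also satisfy the bound (16). So the $i$th term of $\kappa$ differs from the constant $4\gamma^2\theta_i^2$ by at most $C(1+|\theta_i|)(1+\epsilon_i^2)$. The terms are independent, and therefore

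$$\operatorname{Var}S=E\kappa\le C(p+\lambda),\qquad \operatorname{Var}\kappa\le C(p+\lambda).$$

Finally, let $\zeta:\mathbb R\to[0,1]$ be continuous. Stein's equation $\varphi'(x)-x\varphi(x)=\zeta(x)-E\zeta(\epsilon)$ has a continuously differentiable solution with $|\varphi'|\le2$; see [12]. With $S^\circ=(S-ES)/\sqrt{\operatorname{Var}S}$, (17) gives

$$|E\zeta(S^\circ)-E\zeta(\epsilon)|=\left|E\Big[\varphi'(S^\circ)\Big(1-\frac\kappa{E\kappa}\Big)\Big]\right|\le\frac{2\sqrt{\operatorname{Var}\kappa}}{\operatorname{Var}S}\le\frac C{\sqrt{p+\lambda}}.$$

Letting $\zeta$ decrease to the indicator of $(-\infty,x]$ completes the proof. □

## References

[1] Bayarri, M. J., Berger, J. O., Jang, W., Ray, S., Pericchi, L. R. and Visser, I. (2019). Prior-based Bayesian information criterion. *Statistical Theory and Related Fields*, **3**, 2–13. Numbering follows the accepted manuscript.

[2] Berger, J. O., Bayarri, M. J. and Pericchi, L. R. (2014). The effective sample size. *Econometric Reviews*, **33**, 197–217.

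[3] Berger, J. O., Ghosh, J. K. and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *Journal of Statistical Planning and Inference*, **112**, 241–258.

[4] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, **143**, 1–40.

[5] Findley, D. F. (1991). Counterexamples to parsimony and BIC. *Annals of the Institute of Statistical Mathematics*, **43**, 505–514.

[6] Moreno, E., Girón, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Annals of Statistics*, **38**, 1937–1952.

[7] Moreno, E., Serrano-Pérez, J. J. and Torres-Ruiz, F. (2025). Consistency of Bayes factors for linear models. arXiv:2505.11705.

[8] Mulder, J., Berger, J. O., Peña, V. and Bayarri, M. J. (2017). On the ubiquity of information inconsistency for conjugate priors. arXiv:1710.09700.

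[9] Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. *Probability Theory and Related Fields*, **145**, 75–118.

[10] Peña, V. and Berger, J. O. (2020). Restricted type II maximum likelihood priors on regression coefficients. *Bayesian Analysis*, **15**, 1281–1297.

[11] Pinelis, I. (2014). Schur²-concavity properties of Gaussian measures, with applications to hypotheses testing. *Journal of Multivariate Analysis*, **124**, 384–397.

[12] Stein, C. (1986). *Approximate Computation of Expectations.* Hayward, CA: Institute of Mathematical Statistics.

[13] Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz. *Journal of the Royal Statistical Society, Series B*, **41**, 276–278.

[14] Wang, M. and Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. *Bernoulli*, **22**, 2080–2100.
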